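# A short proof of the average case sensitivity theorem for fuzzy covering programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study covering 0-1 programs $\min\sum_j x_j$, $A\mathbf x\ge\mathbf b>\mathbf 0$, in which the nonzero elements of the $m\times n$ matrix $A$ are only known to lie in $[1,M]$. Suppose that the elements are nonzero independently with probability $p\le c<1$, that $mp\to\infty$, that $\max_i b_i$ and $\ln\ln n$ are $o(\ln mp)$, and that $\ln m=o(np)$. Asratian and Kuzjurin proved that, with probability tending to 1, the values of the nonzero elements then affect the optimum by a factor of only $1+o(1)$. We give a short, self-contained proof of this theorem. Its technical part is replaced by the computation of one expectation.

**Key words:** integer programming, sensitivity, multiple cover, random matrix

## 1 Introduction

In some optimization problems it is known which variables occur in each constraint, while the coefficients themselves are uncertain. Papadimitriou and Yannakakis [9] asked what can be said when the coefficients are known up to a margin of error. Asratian and Kuzjurin [3] studied this question for the programs

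$$\min\sum_{j=1}^n x_j \tag{1}$$

$$A\mathbf x\ge\mathbf b \tag{2}$$

$$x_j\in\{0,1\},\quad j=1,\dots,n. \tag{3}$$

Here $\mathbf b=(b_1,\dots,b_m)^T>\mathbf 0$, and the information about the $m\times n$ matrix $A=(a_{ij})$ consists of

a) its *pattern*, the (0,1)-matrix $G=(g_{ij})$ which has 1's exactly where $a_{ij}\ne0$;

b) a number $M\ge1$ such that all nonzero $a_{ij}$ belong to $[1,M]$.

We write $Z(A,\mathbf b)$ for the optimum of (1)-(3). How much can it change while the pattern stays fixed?

In the worst case it can change a great deal [3, Theorem 1]. The main result of [3], its Theorem 2, says that for a random pattern of density $p$ it hardly changes. The assumptions are that $p$ is bounded away from 1, that $\max_i b_i$ and $\ln\ln n$ are small compared with $\ln mp$, and that $\ln m$ is small compared with $np$. The proof compares the smallest cover of $G$ with the smallest multiple cover. Nearly all the work goes into the upper bound for multiple covers. It requires concentration of the row sums, a bound of Leont'ev, the location of the largest term of a hypergeometric sum, and a long estimate of a ratio of binomial coefficients by Stirling-type inequalities.

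In this paper we prove the same theorem without any of these four steps. We take the first $l$ columns of $G$, and add one further column for each 1 that a row still lacks. A four-line computation bounds the expected number of missing 1's. For a suitable $l$ it shows that the additions are negligible, and for $l=n$ it shows that they can be made.

The tools are classical, and our contribution is only the simplification. The lower bound is the counting argument of [3], which we repeat in full. Completing a partial cover is the alteration method [1]. The closest use of it known to us is by Glebov, Liebenau and Szabó [6, Proposition 1.2], who complete a fixed initial set of vertices to a dominating set of a random graph. For multiple domination see [4, 11]; in [11], as here, one pays for each missing unit. Our estimate uses the exponential moment of Chernoff [5], and weights of a similar kind appear in the greedy algorithm for multiple covers of Naszódi and Polyanskii [8]. Ordinary covers of random matrices were studied for constant $p$ by Vercellis [10], and for varying $p$, up to constant factors, in [2]. For Markov's inequality and other standard facts see [7].

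## 2 Analysis of a fixed pattern

As in [3], let $K(G,M)$ be the class of matrices satisfying (a) and (b). When all the corresponding programs are feasible, put

$$R(G,M,\mathbf b)=\max_{A_1,A_2\in K(G,M)}\frac{Z(A_1,\mathbf b)}{Z(A_2,\mathbf b)}.$$

**Definition.** A set of columns of $G$ is an *$r$-cover* if every row has at least $r$ 1's in it. A 1-cover is called a *cover*. Let $\tau_r$ be the least number of columns in an $r$-cover, with $\tau_r=\infty$ if there is none.

From now on $r=\lceil\max_i b_i\rceil$. Let $A\in K(G,M)$. Since $\mathbf b>\mathbf 0$, the support of a feasible solution is a cover. Since $A\ge G$ elementwise, the incidence vector of an $r$-cover is a feasible solution. Hence, if $\tau_r<\infty$, all the programs are feasible and

$$\tau_1\le Z(A,\mathbf b)\le\tau_r\quad\text{for every }A\in K(G,M). \tag{4}$$

For $0\le l\le n$ let

$$S_i(l)=\sum_{j=1}^{l}g_{ij},\qquad D_l=\sum_{i=1}^m\max\{r-S_i(l),\,0\}.$$

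Thus $D_l$ is the number of 1's by which the first $l$ columns fall short of an $r$-cover.

**Lemma 1.** If $D_n=0$, then $\tau_r\le l+D_l$ for every $0\le l\le n$.

**Proof.** Take the first $l$ columns. Every row of $G$ has at least $r$ 1's, so for each row $i$ with $S_i(l)<r$ we can choose $r-S_i(l)$ later columns having a 1 in that row. All these columns together form an $r$-cover, and there are at most $l+D_l$ of them. ∎

## 3 Average case analysis

Now let the $g_{ij}$ be independent, with $\mathbf P\{g_{ij}=1\}=p$ and $\mathbf P\{g_{ij}=0\}=1-p$. The parameters $m$, $p$, $M$ and $\mathbf b$ may depend on $n$, and all limits are taken as $n\to\infty$.

**Theorem 1** (Asratian and Kuzjurin [3, Theorem 2]). Let $p\le c<1$ for a constant $c$, let $mp>1$ and $\max_i b_i=o(\ln mp)$, and suppose that

$$\frac{\ln\ln n}{\ln mp}\to0, \tag{5}$$

$$\frac{\ln m}{np}\to0. \tag{6}$$

Then for every fixed $\varepsilon>0$, with probability tending to 1, all programs (1)-(3) with $A\in K(G,M)$ are feasible and $R(G,M,\mathbf b)\le1+\varepsilon$.

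The inequality $mp>1$ is left implicit in [3], where $\ln mp$ is treated as positive throughout. It cannot be omitted: for $m=1$, $p=n^{-1/2}$ and $b_1=M=2$, the ratio equals 2 with probability tending to 1.

**Proof of Theorem 1.** Put

$$q=1-p,\qquad d=mp,\qquad t=\frac{\ln d}{-\ln q},$$

so that $q^t=1/d$. By (5), $d\to\infty$ and $\ln n=d^{o(1)}$. Consequently $r\le1+\max_i b_i=o(\ln d)$. The inequalities $p\le-\ln q\le p/q$ give

$$(1-c)\ln d\le pt\le\ln d. \tag{7}$$

In particular $pt\to\infty$, and $t\le(\ln m)/p=o(n)$ by (6). Fix $0<\delta<1/2$ and let $n$ be large.

1\. *Lower bound for $\tau_1$.* Let $k=\lfloor(1-\delta)t\rfloor$. Then $k\le n$ and $mq^k\ge md^{\delta-1}=d^\delta/p$. If $\tau_1\le k$, then some set of exactly $k$ columns is a cover, and a given set is a cover with probability $(1-q^k)^m$. Therefore, by (7),

$$\mathbf P\{\tau_1\le k\}\le n^k\exp\{-mq^k\}\le\exp\Big\{\frac{\ln d\cdot\ln n-d^\delta}{p}\Big\}\to0,$$

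because $\ln d\cdot\ln n=d^{o(1)}$. So $\tau_1>(1-\delta)t$ with probability tending to 1.

2\. *Upper bound for $\tau_r$.* We use the following estimate, which is proved in Section 4.

**Proposition 1.** For $0<p<1$, $0<\delta<1/2$ and $0\le l\le n$,

$$\mathbf E D_l\le m\,(\delta q)^{-r}q^{(1-\delta)l}.$$

Since $q\ge1-c$ and $r=o(\ln d)$, we have $(\delta q)^{-r}\le d^\delta$ for large $n$. Thus

$$\mathbf E D_l\le m\,d^\delta q^{(1-\delta)l}. \tag{8}$$

First take $l=n$. The variable $D_n$ is a nonnegative integer and $d\le m$, so (8), (6) and $m\to\infty$ yield

$$\mathbf P\{D_n\ne0\}\le\mathbf E D_n\le m^2e^{-np/2}\to0.$$

Next take $l=\lceil(1+4\delta)t\rceil$, which is at most $n$. As $(1-\delta)(1+4\delta)\ge1+\delta$, we have $q^{(1-\delta)l}\le d^{-1-\delta}$, and (8) gives $\mathbf E D_l\le m/d=1/p$. By Markov's inequality,

$$\mathbf P\{D_l\ge\delta t\}\le\frac1{\delta pt}\to0.$$

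Since $t\to\infty$, Lemma 1 now shows that $\tau_r\le l+\delta t\le(1+6\delta)t$ with probability tending to 1.

By (4) and the two bounds, with probability tending to 1 all the programs are feasible and

$$(1-\delta)t\le Z(A,\mathbf b)\le(1+6\delta)t\quad\text{for every }A\in K(G,M). \tag{9}$$

Then $R(G,M,\mathbf b)\le(1+6\delta)/(1-\delta)$, which is at most $1+\varepsilon$ when $\delta$ is small enough. ∎

## 4 Proof of Proposition 1

Let $z=\delta q$. Since $0<z<1/2$, every integer $j$ satisfies $\max\{j,0\}\le z^{-j}$: for $j\ge1$ this follows from $j\le2^j$, and for $j\le0$ it is trivial. Apply this with $j=r-S_i(l)$. By the independence of the elements of a row,

$$\mathbf E D_l\le\sum_{i=1}^m\mathbf E\,z^{S_i(l)-r}=m\,z^{-r}(q+pz)^l=m\,(\delta q)^{-r}q^l(1+\delta p)^l.$$

It remains to note that $1+\delta p\le e^{\delta p}\le q^{-\delta}$. ∎

## 5 Concluding remarks

The proof shows where the restriction on $\mathbf b$ comes from. Requiring $r$ 1's in each row costs only the factor $(\delta q)^{-r}$ in Proposition 1. When $r=o(\ln mp)$ this factor is $(mp)^{o(1)}$, and a negligible proportion of extra columns compensates for it.

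The proof is also constructive. The $r$-cover of Lemma 1 is found in one pass over the rows of $G$, without knowing $M$ or the nonzero elements. Under the conditions of Theorem 1, with probability tending to 1, this one solution is feasible and within a factor $(1+6\delta)/(1-\delta)$ of the optimum for all $A\in K(G,M)$ simultaneously.

Finally, with the other assumptions unchanged, (6) can be weakened to $np\ge(1+\gamma)\ln m$ for a constant $\gamma>0$. We used (6) only to obtain $k,l\le n$ and $\mathbf E D_n\to0$. Choose $\delta$ so small that $4\delta\le\gamma$ and $(1-\delta)(1+\gamma)>1+\delta$. Then $(1+4\delta)t\le n$ by (7), so $k\le l\le n$, and (8) gives

$$\mathbf E D_n\le m^{1+\delta-(1-\delta)(1+\gamma)}\to0.$$

For $p\to0$ the factor $1+\gamma$ cannot be replaced by $1-\gamma$. Indeed, if $m\to\infty$ and $np\le(1-\gamma)\ln m$, then $mq^n\to\infty$, so with probability tending to 1 the pattern has a zero row and no program is feasible.
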